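# Exact additive thresholds for minimum-similarity diversification with Jaccard and Gaussian similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-similarity diversification asks for $k$ items that minimize a non-negative relevance loss plus the sum of their pairwise similarities. Ordozgoiti, Mahadevan, Matakos and Gionis achieve cost $1.73(1+\epsilon)(\mathrm{OPT}+k)$ for a class that includes non-negative cosine, Jaccard and Gaussian similarities, and ask whether this can be improved. We determine the infimum of the coefficients $\beta$ for which cost $O(\mathrm{OPT})+\beta k$ is achievable in polynomial time. Assuming $\mathrm P\ne\mathrm{NP}$, it is $1$ for cosine, $1/2$ for Jaccard, and $0$ for the Gaussian kernel.

For Jaccard similarity we match our lower bound with a deterministic algorithm of cost at most $\frac32\mathrm{OPT}+\frac k2$, which rounds a convex program inside MinHash buckets. When all losses are at least 1, the best approximation ratio is exactly $3/2$. For the Gaussian kernel in arbitrary dimension, we obtain additive error $O(k^{1-\gamma}\mathrm{OPT}^\gamma)$, up to numerical precision, for every $0<\gamma<1/4$. We show that this is NP-hard for $1/3<\gamma\le1$.

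**Keywords** Diversification · Hardness of approximation · Dependent rounding · MinHash

## 1 Introduction

We study the problem of choosing $k$ relevant items that resemble each other as little as possible. In the formulation of Ordozgoiti et al. (2022), one minimizes $\mathbf x^T\mathbf W\mathbf x+\mathbf c^T\mathbf x$ over binary vectors with $k$ ones. Here $\mathbf c$ holds the relevance losses, and $\mathbf W+\mathbf I$ is a non-negative positive semidefinite similarity matrix with unit diagonal.

Those authors rule out multiplicative approximation and give a randomized algorithm of cost $1.73(1+\epsilon)(\mathrm{OPT}+k)$. They name three similarities to which it applies: Jaccard, the Gaussian (RBF) kernel, and cosine on non-negative data. They leave open whether the guarantee can be improved.

When the data contain a very diverse solution, the additive term dominates this guarantee. We therefore ask: *for each of these similarities, how much of the additive term is unavoidable?* We call the infimum of the achievable coefficients of $k$ the *additive threshold*. The three answers are different.

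| Similarity | Achievable cost | NP-hard for every constant $\alpha$ | Threshold |
|---|---|---|---|
| Non-negative cosine | $\mathrm{OPT}+k$ | $\alpha\,\mathrm{OPT}+(1-\epsilon)k$ | $1$ |
| Jaccard | $\frac32\mathrm{OPT}+\frac12k$ | $\alpha\,\mathrm{OPT}+(\frac12-\epsilon)k$ | $\frac12$ |
| Gaussian | $O_\epsilon(\mathrm{OPT})+\epsilon k$ | $\alpha\,\mathrm{OPT}$ | $0$ |

The first row follows from established techniques and serves as a baseline. It shows that positive semidefiniteness alone cannot give the other two rows, which are our main results. The existing rounding scheme does not reach the Jaccard threshold even on easy inputs.

**Example 1** Take $k$ disjoint cores of $L$ elements each. From each core form $M$ sets, each by adding one new element, and let $\mathbf c=\mathbf 0$. Choosing one set per core gives Jaccard cost $\mathrm{OPT}=0$. The relaxation of Ordozgoiti et al. minimizes $\mathbf z^T(\mathbf W+\mathbf I)\mathbf z$. By strict convexity and symmetry, its solution is $z_i=1/M$ for all $i$. Independent rounding conditioned on feasibility then returns a uniform $k$-subset, whose expected cost is
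$$k(k-1)\cdot\frac{M-1}{kM-1}\cdot\frac L{L+2}.$$
This tends to $k-1$ as $L,M\to\infty$.

*Rounding inside hash buckets* To do better, similar items should rarely be selected together, including when they form no clusters. We use two facts about the Jaccard similarity $J$. It is the collision probability of MinHash, and it satisfies $J=K+KJ$, where $K$ is a positive semidefinite kernel with diagonal $1/2$. The term $KJ$ can therefore be charged to pairs that share a hash bucket. We round the number of items in each bucket to an adjacent integer, which pays for that term with no additive error. Only the diagonal of $K$ is lost, and it amounts to $k/2$.

**Contributions** Our results are the following, with optimality under $\mathrm P\neq\mathrm{NP}$.

- We determine the additive threshold for Jaccard similarity, and for a one-parameter family joining it to Dice similarity (Corollary 1 and Theorem 2).
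- For this family we find the exact approximation ratio when all losses are at least a fixed $\lambda\in(0,1]$ (Corollary 2).
- We show that the Gaussian kernel has threshold $0$, with bounds independent of the dimension, and that this threshold is not attained (Theorems 3 and 4).

Section 2 reviews earlier work. Section 3 defines the problem and states the lower bound for sets, which Section 4 matches. Section 5 treats the Gaussian kernel, and Section 6 lists what remains open.

## 2 Related work

*Diversification* The closest work is that of Ordozgoiti et al. (2022). We know of no earlier guarantee for their problem with an additive coefficient below 1 for Jaccard or Gaussian similarity. Cevallos et al. (2016) give an approximation scheme for maximizing a sum of negative-type distances, a class that includes the Jaccard distance. That objective can have order $k^2$, and their bound does not identify the coefficient of $k$. Lu and Sidiropoulos (2026) study the cosine objective in retrieval and prove convergence results for a non-convex relaxation. Emmerich et al. (2026) study the complexity of exact subset selection under Riesz energies.

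*Dependent rounding* We use the pairwise moves of pipage rounding (Ageev and Sviridenko 2004; see also Srinivasan 2001). Beating independent rounding through strong negative correlation within groups is an idea of Bansal et al. (2016). It was developed for scheduling by Im and Shadloo (2020), who use random groups, and by Harris (2023). Our groups come from MinHash (Broder 1997), and we derandomize them by the method of Koller and Megiddo (1994). Expanding Jaccard similarity in positive semidefinite terms goes back to Gower (1971). The new step is to use the collision probability to cancel all terms but the first.

*Hardness* Our reduction for sets adapts the partition systems of Feige (1998). These also give tight bounds for concave coverage (Barman et al. 2021) and congestion games (Paccagnan and Gairing 2021). Theorem 1 is a cardinality-constrained counterpart of the latter authors' factor 2 for linear congestion costs. We prove it in full because we need equal set sizes and a disjoint optimal solution. Our Gaussian reduction embeds a subdivided graph, in the manner of Feder and Greene (1988).

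## 3 Problem statement

*Notation* The items are $w_1,\dots,w_n$, and we identify them with their indices. We write $\sigma_{ij}=\sigma(w_i,w_j)\in[0,1]$. The matrix $(\sigma_{ij})$ is positive semidefinite with unit diagonal. For sets of items $S,T$, let $\sigma(S,T)=\sum_{i\in S,j\in T}\sigma_{ij}$ and $z(S)=\sum_{i\in S}z_i$. The indicator vector of $S$ is $\mathbf 1_S$, and $P_k=\{\mathbf z\in[0,1]^n:\sum_iz_i=k\}$.

*Note* Theorems 1 and 4 and Lemma 2 are proved in the appendix.

**Problem 1 (MinSumSim)** Given the items, rational losses $c_i\ge0$ and an integer $k\le n$, find a set $S$ of $k$ items minimizing $\mathrm{cost}(S)=\mathrm{rel}(S)+\mathrm{sim}(S)$, where
$$\mathrm{rel}(S)=\sum_{i\in S}c_i,\qquad \mathrm{sim}(S)=\sum_{i,j\in S,\ i\ne j}\sigma_{ij}.$$

Pairs are ordered, so $\sigma(S,S)=|S|+\mathrm{sim}(S)$. We write $\mathrm{OPT}$ for the minimum cost.

**Definition 1** The *additive threshold* of $\sigma$ is the infimum of all $\beta\geq 0$ such that, for some constant $\alpha$, a polynomial-time algorithm achieves cost at most $\alpha\,\mathrm{OPT}+\beta k$ on every instance.

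We treat Jaccard similarity as a member of a family studied by Gower and Legendre (1986). Items are non-empty subsets of a finite ground set $U$ with positive rational weights $\mu$. For a fixed rational $\theta\in[\frac12,1]$, let
$$\sigma_\theta(x,y)=\frac{\mu(x\cap y)}{\mu(x\cap y)+\theta\,\mu(x\triangle y)},\qquad \beta=\frac1{2\theta}.$$
The case $\theta=1$ is Jaccard similarity, and $\theta=\frac12$ is Dice similarity. Weights let us also cover the similarity $\sum_t\min(x_t,y_t)/\sum_t\max(x_t,y_t)$ of non-zero, non-negative vectors: cut each coordinate axis into intervals at the values occurring in the data.

**Theorem 1** *Fix $\epsilon>0$. Given an integer $k$ and a family of unweighted sets of a common size $d$, it is NP-hard to distinguish between the following cases.*

1. *Some $k$ of the sets are pairwise disjoint.*
2. *Every subfamily $S$ of $k$ sets has $\sum_{i\ne j\in S}|w_i\cap w_j|/d\ge(1-\epsilon)k$.*

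For sets of size $d$, the cosine of the indicator vectors is $|x\cap y|/d$. Also $\sigma_\theta(x,y)\ge\beta|x\cap y|/d$, because the denominator of $\sigma_\theta$ is at most $2\theta d$. With $\mathbf c=\mathbf 0$, the first case has $\mathrm{OPT}=0$, which gives the following.

**Corollary 1** *Unless $\mathrm P=\mathrm{NP}$, the additive threshold is at least $1/(2\theta)$ for $\sigma_\theta$, and at least $1$ for non-negative cosine similarity.*

The inequality used for $\sigma_\theta$ is loose for sets with large overlap, so one might expect harder instances to exist. The next section shows that the bound is exact.

## 4 Relaxation, rounding and analysis

In this section $\sigma=\sigma_\theta$ and $\beta=1/(2\theta)\in[\frac12,1]$, except in Proposition 1.

*Outline of the analysis* Section 4.1 splits the similarity into a convex part and a part charged to hash collisions. Section 4.2 constructs the buckets, and Section 4.3 rounds within them. Section 4.4 combines these steps.

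### 4.1 Splitting the similarity

Define
$$J_{ij}=\frac{\mu(w_i\cap w_j)}{\mu(w_i\cup w_j)},\qquad K_{ij}=\frac{\mu(w_i\cap w_j)}{\mu(w_i)+\mu(w_j)},\qquad A_{ij}=2(1-\beta)(1-K_{ij})\sigma_{ij}.$$
For Jaccard similarity, $A_{ij}$ is simply $K_{ij}$.

**Lemma 1** *The matrix $\mathbf K$ is positive semidefinite with diagonal $1/2$. For all $i,j$,*
$$\sigma_{ij}=2\beta K_{ij}+J_{ij}A_{ij},\qquad 0\le A_{ij}\le\min\{\sigma_{ij},1-\beta\},\qquad J_{ij}\le\sigma_{ij}.$$

**Proof** The identity
$$K_{ij}=\sum_{u\in U}\mu(u)\int_0^\infty 1[u\in w_i]e^{-t\mu(w_i)}\cdot1[u\in w_j]e^{-t\mu(w_j)}\,dt$$
exhibits $\mathbf K$ as a Gram matrix. Dropping indices, the definitions give
$$J(1-K)=K,\qquad \sigma=\frac{2\beta K}{1-2(1-\beta)K}.$$
Hence $JA=2(1-\beta)K\sigma=\sigma-2\beta K$.

Since $\sigma_\theta$ is non-increasing in $\theta$, we have $J\le\sigma\le2K$. Therefore $A\le4(1-\beta)K(1-K)\le1-\beta$. Finally, $0\le A\le\sigma$ because $0\le 2(1-\beta)\le1$. $\square$

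### 4.2 Obtaining the buckets

For a partition $\Pi$ of the items into *buckets*, write $i\sim_\Pi j$ if $i$ and $j$ share a bucket. MinHash gives a random partition with collision probabilities $J_{ij}$. Its support can be made small without changing these probabilities.

**Lemma 2** *In deterministic polynomial time, one can compute a rational distribution on at most $n^2$ partitions such that $\mathbb P[i\sim_\Pi j]=J_{ij}$ for all $i,j$.*

### 4.3 Rounding within buckets

Let
$$\psi(s)=\max_{m\in\{0,\dots,n\}}\big(2ms-m(m+1)\big).$$
On $[0,n]$, this function is convex, affine between consecutive integers, and equal to $s(s-1)$ at integers. Thus $\psi(|S\cap B|)$ counts the ordered pairs of selected items in a bucket $B$.

**Lemma 3** *Let $\Pi$ be a partition, let $a\ge0$, and let $\mathbf M$ be symmetric and non-negative with zero diagonal. Define*
$$F(\mathbf z)=\mathbf c^T\mathbf z+\mathbf z^T\mathbf M\mathbf z+a\sum_{B\in\Pi}\psi(z(B)).$$
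*Given $\mathbf z\in P_k$, with all data rational, one can find in polynomial time a $k$-set $S$ with $F(\mathbf 1_S)\le F(\mathbf z)$.*

**Proof** If $\mathbf z$ is not integral, it has at least two fractional coordinates. Choose two, $i$ and $j$, from a common bucket whenever possible. Consider the maximal segment in $P_k$ through $\mathbf z$ in direction $\mathbf e_i-\mathbf e_j$. Along it, the quadratic term has second derivative $-4M_{ij}\le0$.

If $i\sim_\Pi j$, the last term of $F$ is constant on the segment. Otherwise every bucket has at most one fractional coordinate. Each bucket sum then stays between two consecutive integers, so the last term is affine.

In both cases $F$ is concave on the segment, and one of its endpoints is no worse than $\mathbf z$. Moving there makes another coordinate integral. At most $n$ moves are needed. $\square$

The case $a=0$ is ordinary pipage rounding. It gives the following standard bound, which together with Corollary 1 settles the cosine threshold.

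**Proposition 1** *For any rational similarity matrix as in Problem 1, a solution of cost at most $\mathrm{OPT}+k$ can be found in polynomial time.*

**Proof** Minimize the convex function $\mathbf c^T\mathbf z+\mathbf z^T(\mathbf W+\mathbf I)\mathbf z$ over $P_k$. Rational convex quadratic programs are exactly solvable in polynomial time (Kozlov et al. 1980). The minimum is at most $\mathrm{OPT}+k$. Apply Lemma 3 with $\mathbf M=\mathbf W$ and $a=0$. $\square$

For irrational similarities, round the entries to $b$ bits and add $n2^{-b}\mathbf I$ to preserve convexity. This adds $O(n^22^{-b})$ to the guarantee and does not affect the threshold.

### 4.4 Approximation guarantees

**Theorem 2** *For each rational $\theta\in[\frac12,1]$, a deterministic polynomial-time algorithm for MinSumSim with similarity $\sigma_\theta$ returns a $k$-set $S$ such that, for every $k$-set $O$,*
$$\mathrm{cost}(S)\le\mathrm{rel}(O)+(2-\beta)\,\mathrm{sim}(O)+\beta k,\qquad \beta=\frac1{2\theta}.$$
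*In particular, for Jaccard similarity, $\mathrm{cost}(S)\le\frac32\mathrm{OPT}+\frac k2$.*

**Proof** Expectations below are over the distribution of Lemma 2. Compute a minimizer $\mathbf z^*$ over $P_k$ of
$$G(\mathbf z)=\mathbf c^T\mathbf z+2\beta\,\mathbf z^T\mathbf K\mathbf z+(1-\beta)\,\mathbb E\sum_{B\in\Pi}\psi(z(B)).$$
With one auxiliary variable per bucket, this is a convex quadratic program of polynomial size.

For each $\Pi$ in the support, let $\mathbf M^\Pi$ have zero diagonal and off-diagonal entries
$$M^\Pi_{ij}=\sigma_{ij}-A_{ij}\,1[i\sim_\Pi j].$$
These are non-negative by Lemma 1. Let $F_\Pi$ be the function of Lemma 3 with this matrix and $a=1-\beta$. Round $\mathbf z^*$ to a set $S_\Pi$ using that lemma, and output the cheapest of these sets.

Since $A_{ij}\le1-\beta$, every set $T$ satisfies
$$F_\Pi(\mathbf 1_T)=\mathrm{cost}(T)+\sum_{i\ne j\in T}(1-\beta-A_{ij})\,1[i\sim_\Pi j]\ \ge\ \mathrm{cost}(T).$$
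For $i\ne j$ we have $\mathbb E M^\Pi_{ij}=\sigma_{ij}-J_{ij}A_{ij}=2\beta K_{ij}$. Consequently,
$$\mathbb EF_\Pi(\mathbf z)=G(\mathbf z)-\beta\|\mathbf z\|^2\le G(\mathbf z).$$
Combining these facts with Lemma 3 gives
$$\mathrm{cost}(S)\le\mathbb E F_\Pi(\mathbf 1_{S_\Pi})\le\mathbb EF_\Pi(\mathbf z^*)\le G(\mathbf z^*)\le G(\mathbf 1_O).$$
Finally,
$$G(\mathbf 1_O)=\mathrm{rel}(O)+\beta k+\sum_{i\ne j\in O}\big(2\beta K_{ij}+(1-\beta)J_{ij}\big).$$
By Lemma 1, $2\beta K_{ij}\le\sigma_{ij}$ and $J_{ij}\le\sigma_{ij}$. Each summand is therefore at most $(2-\beta)\sigma_{ij}$. $\square$

Losses are often bounded away from zero. For instance, Ordozgoiti et al. experiment with $c_i=\lambda(1+\log(1/r_i))$, where $r_i\in(0,1]$ and $\lambda\in\{0.2,1\}$. For such losses, the same algorithm has the best possible ratio.

**Corollary 2** *Assume $\mathrm P\ne\mathrm{NP}$, and fix rationals $\theta\in[\frac12,1]$ and $\lambda\in(0,1]$.*

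1. *The additive threshold of $\sigma_\theta$ is exactly $1/(2\theta)$.*
2. *On instances with all $c_i\ge\lambda$, the best polynomial-time approximation ratio for $\sigma_\theta$ is exactly $1+1/(2\theta\lambda)$.*

**Proof** The first part combines Corollary 1 and Theorem 2.

For the second, note that $\beta k\le(\beta/\lambda)\,\mathrm{rel}(O)$ and $2-\beta\le1+\beta\le1+\beta/\lambda$. Theorem 2 therefore gives ratio $1+\beta/\lambda$. Conversely, set every loss to $\lambda$ in Theorem 1. Its two cases then have $\mathrm{OPT}=\lambda k$ and $\mathrm{OPT}\ge(\lambda+(1-\epsilon)\beta)k$. $\square$

When every loss is 1, the cost is $\sigma(S,S)$, and both halves of this proof apply. So minimizing the average Jaccard similarity of $k$ sets, self-pairs included, has optimal approximation ratio exactly $3/2$.

## 5 The Gaussian kernel

The items are now distinct rational points in $\mathbb R^d$, with $d$ part of the input. We normalize the bandwidth so that $\sigma(x,y)=e^{-\|x-y\|^2}$.

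The Gaussian kernel obeys a constraint that general kernels do not. If one set has almost no internal similarity and another has bounded similarity per point, then distant pairs contribute little to the similarity between the two sets.

### 5.1 Bounding distant pairs

**Lemma 4** *Let $r\ge1$ and $\delta=e^{-4r^2}$. If finite sets $S,O\subset\mathbb R^d$ satisfy $\sigma(S,S)\le2k$ and $\mathrm{sim}(O)\le\delta k$, then*
$$\sum_{y\in S,\ o\in O:\ \|y-o\|\ge r}\sigma(y,o)\le24\,r\,\delta^{1/4}k.$$

**Proof** We use the standard representation of $\sigma$ by square roots of Gaussian densities. Let $\phi_x(\xi)=(4/\pi)^{d/4}e^{-2\|\xi-x\|^2}$. The product $\phi_x\phi_y$ equals $\sigma(x,y)$ times the density of $N(\frac{x+y}2,\frac18\mathbf I)$. In particular, $\langle\phi_x,\phi_y\rangle=\sigma(x,y)$ in $L^2(\mathbb R^d)$. Put
$$\Phi=\sum_{y\in S}\phi_y,\qquad \chi_o=\min\{\phi_o,\sqrt\delta\,\Phi\},\qquad X=\sum_{o\in O}\chi_o.$$

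We first bound $\langle\Phi,X\rangle$ from above. Pointwise,
$$X^2\le\sqrt\delta\,\Phi X+\sum_{o\ne o'}\phi_o\phi_{o'}.$$
Integrating gives $\|X\|^2\le\sqrt\delta\,\|\Phi\|\|X\|+\delta k$, so $\|X\|\le\sqrt\delta\,\|\Phi\|+\sqrt{\delta k}$. As $\|\Phi\|^2\le2k$,
$$\langle\Phi,X\rangle\le(2+\sqrt2)\sqrt\delta\,k.\tag{1}$$

Now fix a pair with $\|y-o\|\ge r$. We have $\chi_o=\phi_o$ wherever $\log(\phi_y/\phi_o)\ge2r^2$. Under $N(\frac{y+o}2,\frac18\mathbf I)$, the variable
$$\log\frac{\phi_y(\xi)}{\phi_o(\xi)}=4\Big\langle\xi-\frac{y+o}2,\ y-o\Big\rangle$$
is a centered Gaussian of variance $2\|y-o\|^2\ge2r^2$. The standard normal tail satisfies $Q(s)\ge e^{-s^2/2}/(\sqrt{2\pi}(1+s))$ for $s\geq0$. Hence
$$\langle\phi_y,\chi_o\rangle\ge\sigma(y,o)\,Q(\sqrt2r)\ge\sigma(y,o)\,\frac{\delta^{1/4}}{7r}.$$
All terms of $\langle\Phi,X\rangle=\sum_{y,o}\langle\phi_y,\chi_o\rangle$ are non-negative. Summing over the distant pairs and using (1) proves the lemma, since $7(2+\sqrt2)<24$. $\square$

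### 5.2 Approximation guarantees

The algorithm starts from $S_0=\emptyset$. It obtains $S_{t+1}$ from $S_t$ by adding the item that increases the cost least. It then completes each prefix $S_t$ by applying Proposition 1 to a *residual instance*: choose $k-t$ items outside $S_t$, with losses $c_i+2\sigma(\{i\},S_t)$. It outputs the cheapest of the resulting $k$-sets.

**Theorem 3** *For the Gaussian kernel and any precision $\zeta\in(0,\frac12]$, this algorithm runs in time polynomial in the input size and $\log(1/\zeta)$. For every $\gamma\in(0,\frac14)$, its output has cost at most*
$$\mathrm{OPT}+C_\gamma\,k^{1-\gamma}\mathrm{OPT}^\gamma+\zeta,$$
*where $C_\gamma$ depends only on $\gamma$. In particular, the additive threshold is $0$.*

**Proof** We first argue in exact arithmetic. For $k=1$ the greedy choice is optimal, so let $k\ge2$. Let $O$ be optimal and put $\delta=\mathrm{OPT}/k>0$.

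If $\delta>e^{-36}$, completing the empty prefix costs at most $\mathrm{OPT}+k\le\mathrm{OPT}+e^9\delta^\gamma k$, as required. Otherwise write $\delta=e^{-4r^2}$ with $r\ge3$, and let $j=\lfloor\delta^{1/4}k\rfloor$.

*The greedy phase.* For the analysis, maintain a reserve $R_t\subseteq O$, starting from $R_0=O$. When $y$ is selected, delete from the reserve a point $p(y)$ nearest to $y$. This is $y$ itself if $y$ is in the reserve. Thus $|R_t|=k-t$ and $R_t\cap S_t=\emptyset$.

For $y\in S_t$ and $o\in R_t$, the triangle inequality gives $\|p(y)-o\|\le2\|y-o\|$, as in the analysis of max-min dispersion (Ravi et al. 1994). Equivalently, $\sigma(y,o)^4\le\sigma(p(y),o)$. Since $p$ maps $S_t$ injectively into $O\setminus R_t$,
$$\sum_{y\in S_t,\ o\in R_t}\sigma(y,o)^4\le\mathrm{sim}(O)\le\delta k.$$
A pair at distance less than $r$ has $\sigma(y,o)\le\delta^{-3/4}\sigma(y,o)^4$. Such pairs therefore contribute at most $\delta^{1/4}k$ to $\sigma(S_t,R_t)$.

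As long as $\mathrm{cost}(S_t)\le k$, Lemma 4 bounds the other pairs, and so $\sigma(S_t,R_t)\le25r\delta^{1/4}k$. The greedy choice is no worse than a uniform choice from $R_t$, which gives
$$\mathrm{cost}(S_{t+1})-\mathrm{cost}(S_t)\le\frac{\mathrm{rel}(R_t)+2\sigma(S_t,R_t)}{k-t}\le\frac{51r\delta^{1/4}k}{k-t}.$$
We have $\sum_{i=j+1}^k1/i\le1+\log\frac k{j+1}\le2r^2$. Induction on $t$ now shows that
$$\mathrm{cost}(S_t)\le102\,r^3\delta^{1/4}k\qquad\text{for all }t\le k-j.\tag{2}$$
The condition $\mathrm{cost}(S_t)\le k$ holds throughout, because $102r^3e^{-r^2}<\frac12$ for $r\ge3$.

*The completion phase.* Let $S=S_{k-j}$. If $j=0$, no completion is needed. Otherwise put $O'=O\setminus S$, $S'=S\setminus O$ and $m=|O'|=|S'|+j$.

The residual cost of a $j$-set $T$ is $\mathrm{cost}(S\cup T)-\mathrm{cost}(S)$. For $T\subseteq O'$, this is at most $\mathrm{OPT}+2\sigma(T,S')$. Choose such a $T$ uniformly. By positive semidefiniteness,
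$$\mathbb E\,[2\sigma(T,S')]=\frac jm\,2\sigma(O',S')\le\frac jm\big(\sigma(O',O')+\sigma(S',S')\big)\le2j+\mathrm{OPT}+\mathrm{cost}(S).$$
Proposition 1 loses at most a further $j$. By (2), the completed solution costs at most
$$2\,\mathrm{cost}(S)+2\,\mathrm{OPT}+3j\le(204r^3+5)\,\delta^{1/4}k\le C_\gamma\delta^\gamma k.$$

*Precision.* With $O(\log(n/\zeta))$ bits per similarity, each greedy step and each completion incurs an extra error of at most $\zeta/(4k)$. The margin of $\frac12$ after (2) preserves the induction, and the total extra cost is at most $\zeta$.

Finally, for each $\epsilon>0$ there is a constant $\alpha$ such that $C_\gamma\delta^\gamma\le\alpha\delta+\epsilon$ for all $\delta\ge0$. Hence the threshold is $0$. $\square$

The additive term cannot be removed altogether, and the exponent has little room to improve.

**Theorem 4** *Fix $C>0$ and $\gamma\in(\frac13,1]$. Unless $\mathrm P=\mathrm{NP}$, no algorithm for the Gaussian kernel in arbitrary dimension achieves cost at most*
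$$C\big(\mathrm{OPT}+k^{1-\gamma}\mathrm{OPT}^\gamma\big)+\zeta$$
*in time polynomial in the input size and $\log(1/\zeta)$. This holds even for $\mathbf c=\mathbf 0$.*

## 6 Conclusions

The additive term in minimum-similarity diversification depends on the similarity function. Assuming $\mathrm P\neq\mathrm{NP}$, its threshold is $1$ for cosine, $1/2$ for Jaccard and $0$ for the Gaussian kernel.

Three questions remain open. First, we do not know whether $\mathrm{OPT}+k/2$ is achievable for Jaccard similarity. The ratio $3/2$ in Corollary 2 is optimal, but we have not shown that the coefficient of $\mathrm{sim}(O)$ in Theorem 2 is. Second, our algorithm does not cover $\sigma_\theta$ for $\theta>1$, where the inequality $A_{ij}\le\sigma_{ij}$ can fail. Third, the critical Gaussian exponent lies between $1/4$ and $1/3$, and we have not determined it.

## Appendix

**Proof of Theorem 1** A label cover instance consists of a simple bipartite graph $(L,R,E)$ with left degree $\Delta$ and right degree $D$, alphabets $\Sigma_L,\Sigma_R$, and maps $f_e:\Sigma_L\to\Sigma_R$. Labels $a_u$ and $b_v$ satisfy the edge $e=uv$ if $f_e(a_u)=b_v$.

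We use the following result (Arora et al. 1998; Raz 1998; see Feige 1998 for the regular form). For every $\eta>0$, there are constant degrees and alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

*Construction.* Fix an integer $m\ge\max\{4,4/\epsilon\}$. Let $\eta=m^{-5}$, $k=|L|$ and $d_0=\Delta D^{|\Sigma_R|-1}$. Write $E_v$ for the set of edges at $v$. The ground set contains:

- a block $Z_u$ of $d_0$ elements for each $u\in L$;
- all triples $(v,\omega,\ell)$ with $v\in R$, $\omega:\Sigma_R\to E_v$ and $\ell\in\{1,\dots,m-1\}$.

For $u\in L$ and $a\in\Sigma_L$, create the set
$$w_{u,a}=Z_u\cup\{(v,\omega,\ell):\ e=uv\in E,\ \omega(f_e(a))=e\}.$$
If several labels give the same set, keep one copy. Every set has size $d=md_0$. Since $|R|D=k\Delta$, there are $(1-1/m)kd$ triples.

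*Completeness.* Suppose that labels $a_u,b_v$ satisfy all edges. A triple $(v,\omega,\ell)$ lies in $w_{u,a_u}$ exactly when $\omega(b_v)=uv$. So the $k$ sets $w_{u,a_u}$ are pairwise disjoint.

*Soundness.* Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Take any $k$ sets, and let $V=\sum_{i\ne j}|w_i\cap w_j|/d$ be their total overlap. We may assume $V\le k$.

Let $t_u$ be the number of chosen sets belonging to $u$. The blocks $Z_u$ alone give $\sum_ut_u(t_u-1)\le mk$. Discard all chosen sets of every $u$ with $t_u>m^2$. This removes at most $k/m$ sets and does not increase the overlap. From now on, $t_u\le m^2$ and $\sum_ut_u\ge(1-1/m)k$.

For $e=uv$, let $n(e,b)$ count the remaining sets $w_{u,a}$ with $f_e(a)=b$. Put
$$\bar n(v,b)=\frac1D\sum_{e\in E_v}n(e,b),\qquad s_v=\sum_b\bar n(v,b)\le m^2.$$
By regularity, a uniform $v\in R$ has $\mathbb E_vs_v=\sum_ut_u/k\ge1-1/m$.

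Label each $v$ by a maximizer $b_v$ of $\bar n(v,\cdot)$. Label each $u$ by a uniform choice among its $t_u$ remaining labels, or arbitrarily if $t_u=0$. An edge $e=uv$ is satisfied with probability at least $n(e,b_v)/m^2$. Hence $\mathbb E_v\bar n(v,b_v)\le m^2\eta$, and
$$\mathbb E_v\sum_b\bar n(v,b)^2\le\mathbb E_v\big[s_v\,\bar n(v,b_v)\big]\le m^4\eta=\frac1m.$$

A triple $(v,\omega,\ell)$ belongs to $N=\sum_bn(\omega(b),b)$ of the remaining sets. For fixed $v$ and uniform $\omega$, the summands are independent non-negative integers with means $\bar n(v,b)$. Thus
$$\mathbb E_\omega[N(N-1)]\ge\sum_{b\ne b'}\bar n(v,b)\,\bar n(v,b')=s_v^2-\sum_b\bar n(v,b)^2.$$
The average of this over $v$ is at least $(1-1/m)^2-1/m\ge1-3/m$. Summing over all triples gives
$$V\ge(1-1/m)(1-3/m)k\ge(1-\epsilon)k.\qquad\square$$

**Proof of Lemma 2** Order $U$ by drawing elements without replacement, with probabilities proportional to $\mu$. Put two items in the same bucket when their first elements coincide. This happens exactly when the first element of $w_i\cup w_j$ lies in $w_i\cap w_j$, which has probability $J_{ij}$.

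For a prefix $p$ of the ordering, let $\mathbf q^p=(q^p_{ij})_{i<j}$ be the vector of collision probabilities conditioned on $p$. If $p$ meets $w_i\cup w_j$, then $q^p_{ij}$ is $0$ or $1$ and can be read from $p$. Otherwise it equals $J_{ij}$. By total probability, $\mathbf q^p$ is a convex combination of the vectors of the one-element extensions of $p$.

We maintain at most $n^2$ prefixes of a common length whose vectors contain $(J_{ij})_{i<j}$ in their convex hull. Start with the empty prefix. In each round, replace every prefix by all its one-element extensions, which preserves the containment. Then compute a basic feasible solution of the linear system expressing the containment, and keep only its support.

The system has $\binom n2+1\le n^2$ equations, so the support has at most that size. Its coefficients are $0$, $1$ or $J_{ij}$, so bit lengths do not grow from round to round. After $|U|$ rounds, the prefixes are complete orderings, and the last solution is the required distribution. $\square$

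**Proof of Theorem 4** Independent set is NP-hard on graphs of maximum degree three (Garey et al. 1976). Inserting two vertices into an edge raises the independence number by exactly one (Poljak 1974).

First insert two vertices into every edge. The resulting graph $H$ has an explicit proper 3-edge-coloring: give distinct colors to the edges at each original vertex, and give each middle edge a color unused by its two neighbors. Now replace every edge of $H$ by a path of five edges, obtaining $H'$. Deciding whether $H'$ has an independent set of a given size $k$ is NP-hard.

We embed $H'$ in $\mathbb Z^{V(H)}\times\mathbb Z^3$. In the last three coordinates, let $\mathbf a_1=(1,-1,0)$, $\mathbf a_2=(0,1,-1)$ and $\mathbf a_3=(-1,0,1)$. Place each vertex $u$ of $H$ at $13\mathbf e_u$. For an edge $uv$ of color $i$, place the six vertices of its path at
$$13\mathbf e_u+s(\mathbf e_v-\mathbf e_u)+h\mathbf a_i,\qquad (s,h)=(0,0),(0,5),(4,8),(9,8),(13,5),(13,0).$$
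Adjacent vertices are at squared distance $50$. Non-adjacent vertices are at squared distance at least $150$, by the following cases.

- Non-consecutive vertices of one path are at squared distance $2\big((s-s')^2+(h-h')^2\big)\ge160$.
- Interior vertices of paths with different colors are at squared distance at least $2(h^2+hh'+h'^2)\ge150$.
- Distinct paths of the same color share no endpoint. Their interior vertices are therefore at squared distance at least $2(9^2+4^2)=194$.
- A vertex $u$ of $H$ differs by $13$ in coordinate $u$ from any other point on no path through $u$.

Scale the points by an integer $M$, set $\mathbf c=\mathbf 0$, and let $q=e^{-50M^2}$. If $H'$ has no independent $k$-set, every solution costs at least $2q$. If it has one, then $\mathrm{OPT}\le k^2q^3$, and the supposed algorithm returns cost at most $2Ck^2q^{3\gamma}+\zeta$.

Since $3\gamma>1$, some $M=O(\sqrt{\log (2k)})$ ensures $2Ck^2q^{3\gamma}<q$. Take $\zeta=4^{-50M^2}<q$. The returned cost is then below $2q$, so the returned set is independent. The algorithm would thus solve an NP-hard problem in polynomial time. $\square$
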